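# Fast and stable spin harmonic transforms of fixed spectral resolution on closed manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spin spherical harmonic transforms can be computed by passing from the sphere to a torus. We show that fast Fourier transforms on tori give an almost linear-time, perfectly conditioned harmonic transform, of fixed spectral resolution δ, on every closed Riemannian manifold of dimension d ≥ 2. For any Laplace-type operator on a Hermitian bundle and any large band-limit L, we construct orthonormal functions whose span contains all functions band-limited at L. Each is a combination of eigenfunctions from a single frequency interval of length δ. Any δ > 0 is allowed if the manifold has a non-periodic geodesic; otherwise δ must exceed a constant depending on the manifold. For any ε > 0, the forward and inverse transforms take O(L^{d+ε}) operations on O(log L)-bit numbers and are accurate to any prescribed inverse power of L. The basis depends on L and ε, and the precomputation of the stored constants is not counted. The proof combines Banyaga's theorem on Hamiltonian diffeomorphisms with a randomised method for completing fast isometries to fast unitary matrices.

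**Keywords:** *harmonic transform; spin functions; Riemannian manifold; Fourier integral operators; algorithms*

## 1 Introduction

Scalar, vector and polarisation data are often given on a curved manifold, for instance in cosmology, geophysics and geometry processing. Their frequency content is described by the eigenfunctions of a Laplace operator. Applying the matrix of the first N eigenfunctions directly takes order N² operations. On a torus the fast Fourier transform (FFT) does the same job in almost linear time, without redundancy and with condition number one. We ask how much of this survives when the manifold has no symmetry.

On the sphere, Driscoll & Healy [2] gave a sampling theorem and a fast transform. McEwen [1] treated arbitrary spin by extending functions to the two-torus and relating their Fourier coefficients to harmonic coefficients. The torus coefficients are redundant, and the triangular system used to remove the redundancy proved to be badly conditioned. Huffenberger & Wandelt [3] and McEwen & Wiaux [4] obtained stable versions. Rokhlin & Tygert [5] and Slevinsky [6] gave transforms of almost linear cost after precomputation.

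The torus extension has since been used on the rotation group [7] and on other explicitly parametrised manifolds [8]. Maslen [9] developed transforms on compact groups and homogeneous spaces. All of these methods depend on symmetry or special coordinates.

On a general manifold one may compress the matrix of eigenfunctions numerically [10], or use wavelets [11], which resolve frequency only to within an octave. Wave packets and butterfly algorithms apply wave propagators in almost linear time [12, 13], which gives redundant decompositions into narrow frequency bands. To our knowledge, no non-redundant, almost linear-time transform resolving bands of bounded width was known in this generality.

Here we construct such a transform. Let M be a smooth closed Riemannian manifold of dimension d ≥ 2. Let Δ be a non-negative self-adjoint differential operator with principal symbol |ξ|²·Id on a Hermitian bundle over M. We call sections of the bundle *functions*. Let Y₁, Y₂, … be orthonormal eigenfunctions, with ΔY_k = λ_k²Y_k and 0 ≤ λ₁ ≤ λ₂ ≤ …. A function is *band-limited at L* if it involves only frequencies λ_k ≤ L.

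**Theorem.** *There is δ₀ = δ₀(M) ≥ 0, equal to zero if M has a non-periodic geodesic, with the following property. Let δ > δ₀ and ε > 0. For every sufficiently large L there are orthonormal functions ψ₁, …, ψ_N, with N ≍ L^d, such that the following hold for every a > 0.*

1. *Each ψ_k is a linear combination of the Y_i with λ_i in an interval of length δ containing λ_k. The span of the ψ_k contains all functions band-limited at L, and all its elements are band-limited at L + δ.*
2. *For any O(L^d) prescribed points, the map from coefficients (c_k) to the values of Σc_kψ_k, and its adjoint, can be applied to unit vectors with error at most L^{−a}. This takes O(L^{d+ε}) additions and multiplications by precomputed constants, on numbers of O(log L) bits.*
3. *There are O(L^d) points and positive weights for which the map in (2), taken into the weighted ℓ² space of samples, has all singular values 1 + O(L^{−a}). The samples therefore determine every function band-limited at L, and the adjoint computes its coefficients with relative error O(L^{−a}).*

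*Implied constants depend on M, Δ, δ, ε and a.*

The operation count is optimal up to the factor L^ε. The ψ_k are not individual eigenfunctions, and we make no claim about a fast transform to the Y_k themselves.

The proof has three steps. First, after adding some tori, the operator 1 + √Δ is unitarily equivalent to twice itself, up to a bounded error. This rests on Banyaga's theorem [14] and on the relation between phase space volume and the Calabi invariant, familiar from [15]. Second, iterating this relation pushes the spectrum of M above L and leaves only explicit coordinates. Here we use a device from controlled K-theory [16], which trades a long homotopy for a large direct sum. Third, the added coordinates are removed unitarily. This step is an algorithmic form of the spectral radius argument of Dykema, Haagerup & Rørdam [17].

Sec. 2 collects the background. The transforms are constructed in Sec. 3, and their cost and rounding errors are treated in Sec. 4, which completes the proof. We conclude in Sec. 5.

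## 2 Mathematical background

### 2.1 Spin functions and their frequencies

On an oriented surface, spin s functions are sections of the s-th power of the complex tangent line bundle, and Δ may be taken to be the connection Laplacian. On the round sphere its eigenfunctions are the spin spherical harmonics. Tensor and spinor fields in any dimension are covered as well.

Throughout, r is the rank of the bundle and P = 1 + √Δ. The constant δ₀ enters only through the following lemma.

**Lemma 1.** *There is an absolute constant c₀ with the following property. Suppose some unit-speed geodesic has no period in (0, t₀]. Then, for some c > 0 and all large E, the interval of length c₀/t₀ centred at E contains at least cE^{d−1} eigenvalues of P.*

*Proof.* Take a real non-zero Schwartz function g with |g| ≤ 1 and Fourier transform supported in (−1/2, 1/2). Put ρ(x) = (1 − 4x²/c₀²)g(x)², with c₀ so large that ∫ρ > 0. Then ρ is at most the indicator function of [−c₀/2, c₀/2].

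Covectors with a period in (0, t₀] form a closed cone. Choose a pseudodifferential operator B of order zero, with non-zero principal symbol, microsupported outside this cone. The distribution tr(e^{itP}B\*B) is then singular in [−t₀, t₀] only at 0. The standard computation of that singularity ([19], [18, §29.1]), which applies to any operator with scalar principal symbol, gives

$$\operatorname{tr}\big(\rho(t_0(P-E))B^*B\big)=c'E^{d-1}+O(E^{d-2}),\qquad c'>0 .$$

The left side is at most ‖B‖² times the number of eigenvalues in the interval. ∎

Every small t₀ satisfies the hypothesis, and every t₀ does if some geodesic is non-periodic. We define δ₀ as the infimum of 9c₀/t₀ over all t₀ that satisfy it.

### 2.2 Fourier integral operators

A *system* consists of a closed d-manifold, possibly disconnected, a Hermitian bundle of rank r, and a self-adjoint classical pseudodifferential operator P ≥ 1 of order one with positive scalar principal symbol p. We call P the *energy*. We write X for the system of Sec. 2.1, and a subscript b means that the energy is multiplied by b.

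A system is *flat* if it is a direct sum of tori with trivial bundles whose energies are scalar Fourier multipliers. From Lemma 2 on, flat systems may also be given a finite-dimensional summand of energy 1. A flat system has O(E^{d−1}) eigenvalues within distance 1 of any E ≥ 1.

By an FIO we mean a classical Fourier integral operator associated with a homogeneous canonical transformation κ between open cones, microsupported over a closed subcone. We use the following facts [18, §§21.1, 25.2, 25.3; 20].

- **(F1)** FIOs are closed under products and adjoints, and those of order k map H^l to H^{l−k}. If Q and Q′ are pseudodifferential operators with scalar principal symbols q = q′∘κ, then the order of Q′T − TQ is one less than that of TQ.
- **(F2)** Suppose the bundles are trivial over the domain and range of κ. Given a closed subcone of the domain, there is an FIO T of order zero such that T\*T − 1 and TT\* − 1 have order −1 on that subcone and on its image respectively. This includes globally defined κ.
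- **(F3)** Modulo smoothing operators, an FIO of order zero between tori is a finite sum of products of two operators of the form
$$f\mapsto\sum_{\xi}e^{i\varphi(x,\xi)}\alpha(x,\xi)\hat f(\xi).\tag{1}$$
Here φ is real, smooth and homogeneous of degree one in ξ, and α is a symbol of order zero. One of the two factors is a local change of coordinates.
- **(F4)** Use coordinates (t, y; τ, ζ) on T\*(ℝ × ℝ^{d−1}). A *box* is a cone {t ∈ I, τ > 0, (y, ζ/τ) ∈ Ω}, where I is a bounded open interval and Ω is an open ball about 0. Every non-zero covector of a system lies in the image of a box under a homogeneous canonical embedding that pulls p back to τ.

In the situation of (F4) we say that the system *contains* the box. Every box is contained in a flat system: take a large torus and a multiplier whose principal symbol equals τ on the required cone of directions.

An FIO between systems is *energy-preserving* if p′∘κ = p. An operator is *admissible* if, for every k, it is a finite sum of energy-preserving FIOs of order zero plus an operator bounded from H^{−k} to H^k. By (F1), admissible operators are closed under sums, products, adjoints and the operation

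$$\operatorname{ad}T=P'T-TP .$$

**Lemma 2.** *(a) Let T and T\*T − 1 be finite sums of energy-preserving FIOs, of orders 0 and −1 respectively. Then ker T is finite-dimensional and smooth, and the partial isometry in the polar decomposition of T is admissible.*

*(b) Every system has an admissible isometry V into a flat system.*

*Proof.* (a) The operator T\*T − 1 is compact and gains a derivative, which gives the claim about the kernel. Add the projection onto ker T to T\*T and write the result as 1 + K. It is positive and invertible, and K gains a derivative.

By Taylor's theorem, (1 + K)^{−1/2} is a polynomial in K plus K^k g(K)K^k, with g bounded on the spectrum of K. The last term maps H^{−k} to H^k. Hence T(1 + K)^{−1/2} is admissible.

(b) Take a microlocal partition Σχ_i² = 1 subordinate to finitely many boxes. Use (F2) to map the i-th box to the same box in a flat system by an FIO T_i. Apply (a) to f ↦ (T_iχ_i f)_i, and map the kernel isometrically to a new finite-dimensional summand. ∎

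### 2.3 Hamiltonian diffeomorphisms

For real h ∈ C_c^∞(ℝ × ℝ^{2d−2}), let Φ_h be the flow of the time-dependent Hamiltonian h(t, y, ζ) from t = −∞ to t = +∞. These maps form the group Ham_c(ℝ^{2d−2}).

**Banyaga's theorem [14].** *The Calabi invariant Φ_h ↦ ∫h dt dy dζ is a well-defined homomorphism onto ℝ, and its kernel is the commutator subgroup.*

### 2.4 Random unitary matrices

We need three results on random matrices.

- **(R1)** [21, Thm. 1] Let W be Haar distributed on U(n), let x be a contraction, and let ν⁶ ≤ n. Then
$$\mathbb E\|(Wx)^\nu\|_F^2=O\Big(n\nu^2\big(\|x\|_F^2/n+\nu/n\big)^\nu\Big).$$
- **(R2)** Let k ≤ m. The singular values of an m × k standard complex Gaussian matrix lie in [√m − √k − t, √m + √k + t], except with probability O(ke^{−ct²}). This follows from the bidiagonal model [23] by concentration of its entries and diagonal dominance.
- **(R3)** [22, Thm. 5] On (ℂ²)^{⊗q}, let W be a product of l independent Haar-random 4 × 4 unitaries, each acting on a randomly chosen pair of neighbouring factors. The mean of $W^{\otimes\nu}\otimes\overline W^{\otimes\nu}$ differs in norm from its Haar value by at most exp(−l/(Cqν^C)), where C is absolute.

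Each factor in (R3) is applied to a vector in O(2^q) operations.

We also use the elementary fact [24] that projections with ‖Π − Π′‖ ≤ 1/2 satisfy Π′ = WΠW\* for the unitary

$$W=\big(\Pi'\Pi+(1-\Pi')(1-\Pi)\big)\big(1-(\Pi-\Pi')^2\big)^{-1/2}.\tag{2}$$

## 3 Fast algorithms

### 3.1 Extending the manifold by tori

Write R ≈ R′ if there is a finite sum T: R → R′ of energy-preserving FIOs of order zero such that T\*T − 1 and TT\* − 1 are such sums of order −1. This is an equivalence relation on systems, compatible with direct sums. Systems that differ only in lower-order terms of the energy are equivalent.

Let Γ be the resulting Grothendieck group, divided by the subgroup generated by flat systems. Thus [R] = [R′] in Γ means that R ⊕ A ⊕ S ≈ R′ ⊕ B ⊕ S for some flat A, B and some system S. We shall show that [R] does not depend on the principal symbol.

A *plug* is a function h as in Sec. 2.3 with |h| + |ζ·∂_ζh| < 1. Along each ray in {τ > 0}, the function τ + h starts below 1 and tends to infinity. Wherever it equals 1, its radial derivative is 1 − h + ζ·∂_ζh > 0. There is therefore a unique smooth positive function p_h, homogeneous of degree one, with

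$$\{p_h\le1\}=\{\tau+h\le 1\}.$$

It equals τ outside the *cone of h*, namely {(t, y, ζ/τ) ∈ supp h}.

Suppose R contains a box containing this cone. Let R^h be the system obtained by replacing τ with p_h there. The phase space volume v(p) = vol{p ≤ 1} then decreases by ∫h.

**Lemma 3.** *The class ⟨h⟩ = [R^h] − [R] depends only on h.*

*Proof.* Let R and R′ contain such boxes. By intersecting them we may assume they are the same box. Choose a real function θ, homogeneous of degree zero and supported in a closed subcone of the box, with θ = π/2 near the cone of h.

Let T₀ quantise the identification of the two copies of the box, as in (F2), near supp θ. Let C and S be self-adjoint quantisations of cos θ and sin θ on R, microsupported in the supports of these functions. Let C′ similarly quantise cos θ on R′. Put

$$T=\begin{pmatrix}C&-ST_0^*\\ T_0S&C'\end{pmatrix}:\;R^h\oplus R'\longrightarrow R\oplus R'^{\,h}.$$

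The diagonal entries are energy-preserving because they are microsupported away from the cone of h. The off-diagonal entries are energy-preserving because they identify boxes carrying the same symbol. By (F1), T\*T − 1 and TT\* − 1 have order −1. ∎

**Lemma 4.** *There is an additive map β: ℝ → Γ with ⟨h⟩ = β(∫h) for every plug.*

*Proof.* On {τ > 0}, define Ψ_h as follows. Follow the Hamiltonian flow of p_h backwards until t lies below the support of h, and then follow the flow of τ forwards for the same time. This is a homogeneous canonical transformation with τ∘Ψ_h = p_h.

On {p_h = 1}, the flow of p_h is a positive reparametrisation of the flow of τ + h. Crossing the plug therefore changes (y, ζ) by Φ_h. By Euler's identity, the elapsed time is ∫(τ dt + ζ·dy). The delay caused by the plug is thus the action ∫(ζ·dy − h dt). As a function of the initial point, this action has compact support and differential Φ_h\*(ζ·dy) − ζ·dy.

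If Φ_h is the identity, the delay is constant on ℝ^{2d−2} and hence zero. Then Ψ_h is the identity outside a closed subcone of some box. Place that box in a flat system R, extend Ψ_h by the identity, and apply (F2). This gives R^h ≈ R, so ⟨h⟩ = 0.

By Lemma 3, ⟨h⟩ is invariant under translation in t, and it is additive for plugs supported in disjoint intervals of t. The reversed plug −h(c − t, y, ζ) has flow Φ_h^{−1}. Placing it after any plug with flow Φ_h shows that ⟨h⟩ depends only on Φ_h.

Every element of Ham_c is the flow of a plug, because slowing h to ϑh(ϑt, y, ζ), with ϑ small, leaves Φ_h unchanged. Hence Φ_h ↦ ⟨h⟩ is a homomorphism from Ham_c to the abelian group Γ. By Banyaga's theorem it factors through the Calabi invariant. ∎

**Proposition 5.** *There are flat systems A, B and an admissible unitary*

$$U:\;X\oplus A\longrightarrow X_2\oplus B.\tag{3}$$

*Proof.* Fix a manifold and a bundle, and write [p] for the class of a system with symbol p. We claim that [p] + β(v(p)) is locally constant in the C^∞ topology. By Lemma 4 it is unchanged when a plug is inserted.

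By the implicit function theorem, a symbol that is close to τ, and differs from it only in a fixed closed subcone of a box, equals p_h for a small plug h.

Boxes are also stable under perturbation. If p′ is close to p, cut off p′ − p near the boundary of a box to obtain a small plug h. Then Ψ_h^{−1} is close to the identity, and it turns a slightly smaller box into a box for p′.

Now take a finite partition of unity Σχ_i = 1 subordinate to boxes for p. For p′ close to p, put p_k = p + (χ₁ + … + χ_k)(p′ − p). By the preceding two paragraphs, each p_{k+1} arises from p_k by inserting a plug. This proves the claim. Positive symbols form a convex set, so [p] + β(v(p)) is constant.

Apply this first to the symbols c|ξ| on a torus. Their classes vanish and their volumes fill (0, ∞), so β = 0. Applying it next to M gives [X] = [X₂], that is, X ⊕ A ⊕ S ≈ X₂ ⊕ B ⊕ S.

Lemma 2(a) turns this equivalence into an admissible partial isometry with smooth finite-dimensional kernel and cokernel. Adding finite-dimensional summands to A and B makes it unitary. Finally, embed S in a flat system by Lemma 2(b), extend the unitary by the identity on the orthogonal complement of S, and absorb that flat system into A and B. ∎

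### 3.2 Computing on the tori

From now on everything depends on L. Fix a small η > 0 and let Λ be the least power of two exceeding L^η. Exponents denoted by C depend only on d and may change from line to line. Only finitely many occur, and we take η so small that each Λ^C is o(L).

A quantity is *negligible* if it is O(L^{−a}) for every a, and ≃ denotes equality up to a negligible error in norm. A linear map has *cost* S if, for every a, it and its adjoint can be applied to unit vectors with error at most L^{−a} in O(S) operations. Rounding is treated in Sec. 4.2.

A vector f of a system is stored through the Fourier coefficients of Vf, with V as in Lemma 2(b). Write D for the flat energy. If f is a unit eigenvector of energy μ, then

$$\|(D-\mu)^kVf\|\le\|\operatorname{ad}^kV\|\qquad\text{for every }k.\tag{4}$$

The same holds for the adjoint. A vector with energies at most K therefore needs O((K + Λ)^d) coefficients.

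The next lemma is a two-level version of the butterfly algorithm of [13].

**Lemma 6.** *Let T act between tori. Suppose that for every k it is a finite sum of FIOs of order zero plus an operator bounded from H^{−k} to H^k. For Λ ≤ K = O(L), the block of its Fourier matrix with frequencies at most K has cost K^dΛ^C.*

*Proof.* Up to an error O(Λ^{−k}), the remainder is a dense matrix on frequencies at most Λ. By (F3) it remains to treat (1). Split the input frequencies into the ball of radius Λ and dyadic shells |ξ| ≍ K′ ≥ Λ. By non-stationary phase, the respective outputs are negligible beyond frequencies O(Λ) and O(K′). The ball is handled by a dense matrix. For a shell it suffices to evaluate (1) on a uniform grid of O(K′^d) points and apply an FFT.

Take K′ a power of four and normalise the periods to 2π. Divide the variable x into cubes of side 2π/√K′, and ξ into cubes of side √K′. There are O(K′^d) pairs of cubes. On a pair with corners x₀ and ξ₀, write

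$$\varphi(x_0+z,\xi_0+\zeta)=\varphi(x_0,\xi_0)+u\cdot z+v\cdot\zeta+\varrho(z,\zeta).$$

Here u is ∇_xφ(x₀, ξ₀) rounded to √K′ℤ^d, and v is ∇_ξφ(x₀, ξ₀) rounded to (2π/√K′)ℤ^d.

In the variables (√K′z, ζ/√K′), every derivative of αe^{iϱ} is bounded uniformly. Its tensor Chebyshev series, truncated at degree Λ in each variable, therefore has negligible error. Each of the O(Λ^{2d}) terms requires diagonal scalings, an FFT in every ξ-cube, one multiplication for each pair of cubes, and an FFT in every x-cube. ∎

Admissible operators thus have cost (K + Λ)^dΛ^C on energies at most K.

We also need propagators. On the Hilbert space of X ⊕ A, let H₀ be the energy, and let H₁ be the energy of X₂ ⊕ B pulled back by U. The difference H₁ − H₀ = U\* ad U is admissible. For 0 ≤ u ≤ 1 put

$$H_u=H_0+u(H_1-H_0)\ge1 .$$

Let V be the embedding of X ⊕ A in a flat system, and put ad_u T = DT − TH_u. Each ad_u^k V is a polynomial in u with admissible coefficients. Hence (4) holds for H_u, uniformly in u. Taylor expansion of e^{−itD}Ve^{itH_u} gives

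$$Ve^{itH_u}=e^{itD}\sum_{l<k}\frac{(-it)^l}{l!}\operatorname{ad}_u^lV+O(|t|^k).\tag{5}$$

For |t| ≤ 1/Λ, therefore, e^{itH_u} has cost (K + Λ)^dΛ^C on energies at most K. Longer times are reached by repeating this step. The energy is conserved, so the same truncation serves at every step.

### 3.3 Iterating the scaling relation

Consider a bounded operator between spaces equipped with energies. We call it *banded* if, for some w = Λ^C, it and its adjoint map every unit eigenvector of energy E = O(L) to a vector whose component outside [E − w, E + w] is uniformly negligible. Our spaces have only polynomially many eigenvectors of energy O(L), so this gives the corresponding estimates in operator norm. Products of at most Λ^C uniformly banded contractions are banded.

A *coordinate space* is a space ℓ²(I) with a diagonal energy e ≥ 1 that has at most Λ^C E^{d−1} entries within distance 1 of any E ≥ 1. Let b\* be the least power of two exceeding 2L.

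**Proposition 7.** *There are coordinate spaces 𝔸, 𝔹 and a banded unitary*

$$\mathcal U:\;X\oplus\mathbb A\longrightarrow\mathbb B\oplus X_{b^*}$$

*of cost L^dΛ^C on energies O(L).*

Every energy of X_{b\*} exceeds 2L, so below that level the target consists of explicit coordinates. Simply rescaling (3) by b would multiply its bandwidth by b. The proof repairs this at a cost factor b², which is affordable because the number of relevant frequencies falls by b^d.

*Proof.* Fix a power of two b < b\*. We first embed each of the energies bH_u in one coordinate space.

Let t range over Λ^{−1}ℤ ∩ [0, b), and ω over (2π/b)ℤ ∩ [−πΛ, πΛ). Fix a non-zero χ ∈ C_c^∞(0, 1), and let c_t be proportional to χ(t/b) with Σ|c_t|² = 1. Let i index the coordinates of the target of V. Define

$$(J_uf)(i,\omega)=(b\Lambda)^{-1/2}\sum_tc_t\,e^{-it(D_i+\omega)}\,(Ve^{itH_u}f)_i .$$

This is an isometry into the space F^{(b)} of arrays indexed by (i, ω). Give that space the energy

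$$e(i,\omega)=b+b\,|D_i+\omega-1| .$$

*Counting.* Suppose |e(i, ω) − E| ≤ 1. Then E ≥ b − 1, and for each i at most two values of ω are possible. Also, either |D_i − E/b| = O(Λ) or D_i = O(Λ). The number of such coordinates is therefore

$$O\big(\Lambda^d(E/b)^{d-1}\big).\tag{6}$$

*Bandwidth.* Let f be an eigenvector of H_u with eigenvalue μ ≥ 1, and put x = D_i + ω − μ. Then |e(i, ω) − bμ| ≤ b|x|. Poisson summation gives, for every k,

$$|(J_uf)(i,\omega)|=O\Big(|(Vf)_i|\,\big(1+b\operatorname{dist}(x,2\pi\Lambda\mathbb Z)\big)^{-k}\Big).$$

By (4) and its adjoint version, the entries with |D_i − μ| > Λ contribute negligibly to any column or row. For the other entries |x| ≤ (π + 1)Λ, so dist(x, 2πΛℤ) ≥ |x|/2. Thus J_u is banded from the energy bH_u to e, uniformly in b and u.

*Cost.* By (5), computing J_u on energies O(L) takes bΛ time steps at frequencies O(L/b + Λ), followed by FFTs in t. The adjoint uses the same number of steps by Horner's rule. The cost is b(L/b)^dΛ^C.

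We now join the two ends of the family. Duhamel's formula gives ‖J_u − J_{u′}‖ ≤ b|u − u′|·‖H₁ − H₀‖. For a suitable m = O(b), the projections Π_k = J_{k/m}J_{k/m}\* therefore satisfy ‖Π_k − Π_{k+1}‖ ≤ 1/2. Let W_k conjugate Π_k to Π_{k+1} as in (2). Truncating the binomial series after Λ terms shows that W_k is banded and has cost b(L/b)^dΛ^C.

For f₀ ∈ ran Π₀ and f₁, …, f_m ∈ F^{(b)}, put

$$g_k=W_{k-1}\Pi_{k-1}f_{k-1}+(1-\Pi_k)f_k,\qquad 1\le k\le m .$$

The map (f₀, …, f_m) ↦ (Π_m f_m, g₁, …, g_m) is unitary onto ran Π_m ⊕ (F^{(b)})^m. Identifying the end spaces by J₀ and UJ₁\* gives a banded unitary

$$X_b\oplus A_b\oplus(F^{(b)})^m\longrightarrow X_{2b}\oplus B_b\oplus(F^{(b)})^m.\tag{7}$$

Its cost is b^{2−d}L^dΛ^C ≤ L^dΛ^C, since d ≥ 2. For the same reason, (6) shows that the added summands are coordinate spaces.

Take the direct sum of (7) over b = 1, 2, 4, …, b\*/2. Each X_b with 1 < b < b\* occurs once on each side. Embed it in a further copy of F^{(b)} by J₀, and extend the unitary by the identity on the orthogonal complement. There are O(log L) values of b, so the proposition follows. ∎

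### 3.4 Removing the redundancy

The space 𝔸 must now be removed. This reduces to problems about finite matrices.

Fix σ = Λ^{−C}, put ν = ⌈Λ/σ²⌉, and suppose ν⁶ ≤ n ≤ L^d. A matrix of size O(n) is *cheap* if it has cost nΛ^C. It is *cheap given y* if it can be applied with that cost together with Λ^C applications of y and y\*.

We shall use smooth functions of a Hermitian contraction y whose k-th derivatives are O(Λ^{C(k+1)}). These are cheap given y, by a truncated Chebyshev series.

**Lemma 8.** *Let n′ be the power of two in [n, 2n).*

*(a) If x is a contraction on ℂ^{n′} with ‖x‖_F² ≤ (1 − σ/2)n′, then some cheap unitary W satisfies ‖(Wx)^ν‖ ≤ 1/2.*

*(b) If 𝓡 ⊂ ℂ^n has dimension k and k + σn/3 ≤ m ≤ n, then some cheap contraction Θ: ℂ^n → ℂ^m satisfies ‖Θv‖² ≥ ‖v‖²/(2ν) on 𝓡.*

*Proof.* First let W be Haar distributed on U(n′). In (a), the mean of ‖(Wx)^ν‖_F² is negligible by (R1).

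In (b), let Θ be the upper left m × n block of W. The restriction of W to 𝓡 is distributed as G(G\*G)^{−1/2}, where G is an n′ × k Gaussian matrix. Since √m − √k ≥ σ√n/6, applying (R2) with t = σ√n/12 shows that ‖Θv‖ ≥ σ‖v‖/30 on 𝓡, except with negligible probability. Let y be the compression of 1 − Θ\*Θ to 𝓡. Then tr y^ν has negligible mean.

Each of these two quantities is a linear combination of the entries of $W^{\otimes\nu}\otimes\overline W^{\otimes\nu}$, with coefficients of total size n^{O(ν)}. By (R3), each mean stays below 1/4 when W is replaced by a random product of Λ^C elementary factors. In each case choose a product for which the quantity is below 1/4. This proves (a). In (b) it gives ‖y‖ ≤ 2^{−1/ν} ≤ 1 − 1/(2ν). ∎

**Lemma 9.** *Let y be a contraction on ℂ^n of rank at most (1 − σ)n, and let Λ^{−C} ≤ ϑ ≤ 1. There is a unitary ŷ, cheap given y, that agrees with the polar part of y on the spectral subspace |y| ≥ ϑ.*

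*Proof.* Choose a smooth function θ equal to 0 on [0, ϑ²/2] and to π/2 on [ϑ², 1]. Put

$$x=y\,(y^*y)^{-1/2}\sin\theta(y^*y),\qquad c=\cos\theta(y^*y),\qquad c_*=\cos\theta(yy^*).$$

These matrices are cheap given y, and the Halmos dilation $\begin{pmatrix}x&c_*\\ c&-x^*\end{pmatrix}$ is unitary.

On ℂ^{n′}, the contraction x′ = x\* ⊕ 1 satisfies the hypothesis of Lemma 8(a). Let W be the resulting unitary. For v ∈ ℂ^n, solve the feedback equation

$$u=W\big((cv\oplus0)-x'u\big),$$

and put ŷv = xv + c_\*u₁, where u₁ consists of the first n coordinates of u. The Neumann series for u has negligible error after Λν terms, so ŷ is cheap given y.

Unitarity of the dilation and of W gives ‖ŷv‖² + ‖u‖² = ‖v‖² + ‖u‖². Hence ŷ is unitary. On the subspace |y| ≥ ϑ we have cv = 0, so u = 0 and ŷv = xv. ∎

**Lemma 10.** *Let G be a Hermitian contraction on ℂ^n with at least σn eigenvalues in [−1/5, 1/5]. There is a projection Q equal to 1 on the spectral subspace G ≤ −3/5 and to 0 on G ≥ 3/5. It is conjugate to a coordinate projection by a unitary that is cheap given G.*

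*Proof.* Let 𝓡_± be the spectral subspaces ±G > 1/5. Choose m₋ + m₊ = n with m_± ≥ dim 𝓡_± + σn/3, and take Θ_± from Lemma 8(b). Let a_± be smooth functions of G with values in [0, 1], equal to 0 for ±G ≤ 1/5 and to 1 for ±G ≥ 2/5. Define

$$yv=(\Theta_-a_-v,\ \Theta_+a_+v)\in\mathbb C^{m_-}\oplus\mathbb C^{m_+}.$$

This contraction has rank at most (1 − σ)n. The matrix y\*y preserves 𝓡_±, and y\*y ≥ (a₋² + a₊²)/(2ν).

Apply Lemma 9 with ϑ = ε₀/√(2ν), where ε₀ is a small absolute constant. The lower bound on y\*y gives ‖1_{|y|<ϑ} a_±‖ ≤ ε₀. So a unit vector in the subspace ±G ≥ 2/5 has a component of norm at most ε₀ in |y| < ϑ, and ŷ maps the rest of it into ℂ^{m_±}.

Let Q₀ be the projection onto ŷ\*ℂ^{m₋}. Let I₋ and I₀ be the spectral projections of G for [−1, −2/5] and (−2/5, 2/5). We have shown that

$$Q_0=I_-+I_0Q_0I_0+O(\varepsilon_0).\tag{8}$$

Choose smooth non-negative functions of G with β₋² + β₀² + β₊² = 1, where β_± equals 0 for ±G ≤ 2/5 and 1 for ±G ≥ 3/5. Put Q₁ = β₋² + β₀Q₀β₀. By (8), Q₁ = Q₀ + O(ε₀). Moreover, Q₁ is exactly 1 on G ≤ −3/5 and exactly 0 on G ≥ 3/5.

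Let Q be the spectral projection of Q₁ for eigenvalues above 1/2. It has the same two exact properties. For small ε₀ it is a fixed smooth function of Q₁ and lies within 1/2 of Q₀. Composing ŷ\* with the unitary (2) completes the proof. ∎

### 3.5 Forward and inverse transform

#### 3.5.1 Cutting the spectrum

Put γ = δ/3 and E_j = 2γj. Let j₁ be the first index with E_{j₁} ≥ L + 1. For 0 ≤ j ≤ j₁ we construct projections Q_j on X satisfying exactly

$$1_{P\le E_j}\le Q_j\le 1_{P\le E_j+\gamma}.\tag{9}$$

Identify X ⊕ 𝔸 with its image under 𝒰. Write e for the energy of 𝔸, e′ for that of the target, and w = Λ^C for the bandwidth. For w ≤ E_j ≤ E_{j₁}, consider the coordinate subspaces

$$Z_j=\{E_j-2w<e'\le E_j+2w\},\qquad Z_j^+=Z_j+Z_{j+1}$$

of 𝔹. Their dimensions are at most Λ^C E_j^{d−1}. By Lemma 1, each interval of length γ/3 in [E_j, E_{j+1}] contains at least cE_j^{d−1} eigenvalues of P.

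Choose σ = Λ^{−C} so that σ dim Z_j^+ ≤ cE_j^{d−1}. Then choose j₀, with w ≤ E_{j₀} ≤ Λ^C, so that cE_{j₀}^{d−1} ≥ ν⁶. For j < j₀ we simply put Q_j = 1_{P≤E_j}.

For j ≥ j₀, fix a smooth g with |g| ≤ 1, equal to −1 on (−∞, 0], to 0 on [1/3, 2/3], and to 1 on [1, ∞). Define

$$\mathcal G_j=g\big((P-E_j)/\gamma\big)\oplus\big(1_{e>E_j}-1_{e\le E_j}\big),$$

and let G_j be its compression to Z_j. Since 𝒰 is banded,

$$\mathcal G_j\simeq-1_{e'\le E_j-2w}+G_j+1_{e'>E_j+2w}.\tag{10}$$

The kernel of 𝒢_j has dimension at least cE_j^{d−1}. By (10), G_j has at least that many eigenvalues in [−1/5, 1/5], so Lemma 10 applies. Let q_j be the projection it gives on Z_j.

By (10) again, the projection 1_{e′≤E_j−2w} + q_j is negligibly close to 1 on ran(1_{P≤E_j} ⊕ 1_{e≤E_j}), where 𝒢_j = −1. It is negligible on ran(1_{P>E_j+γ} ⊕ 1_{e>E_j}), where 𝒢_j = 1.

The orthogonal complement of these two spaces is the subspace E_j < P ≤ E_j + γ of X. The compression of our projection to this subspace is negligibly close to a projection. Rounding its eigenvalues to 0 and 1 gives a projection Q_j that satisfies (9) and

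$$1_{e'\le E_j-2w}+q_j\simeq Q_j\oplus1_{e\le E_j}.\tag{11}$$

#### 3.5.2 The basis

By (9) the Q_j increase. Put S_j = Q_{j+1} − Q_j, and let 𝔸_j be the coordinate subspace E_j < e ≤ E_{j+1} of 𝔸. For j₀ ≤ j < j₁, applying (11) at j and j + 1 gives

$$1_{Z_j^+}\simeq q_j+(1_{Z_{j+1}}-q_{j+1})+1_{\mathbb A_j}+S_j.\tag{12}$$

The four projections on the right are mutually orthogonal up to negligible errors, so their ranks sum to dim Z_j^+.

Lemma 10 supplies orthonormal bases for the ranges of the first two. For the third, take the coordinate basis of 𝔸_j, mapped by 𝒰 and projected to Z_j^+. Use these three families as the columns of a square matrix y_j, padded with rank S_j zero columns. The non-zero singular values of y_j are negligibly close to 1.

By (9), the range of S_j contains every eigenfunction with energy in (E_j + γ, E_{j+1}]. Hence rank S_j ≥ σ dim Z_j^+. Apply Lemma 9 to y_j/2 with ϑ = 1/4. By (12), the last rank S_j columns of the resulting unitary form an isometry whose range projection is negligibly close to S_j. Multiplying by S_j and taking the polar part changes this isometry negligibly, and gives an exact orthonormal basis of ran S_j.

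For j < j₀ choose any orthonormal basis of ran S_j. List all these bases, in order of increasing j, as ψ₁, …, ψ_N.

Suppose ψ_k belongs to ran S_j. By (9) it involves only energies in (E_j, E_j + 3γ]. Since rank Q_j < k ≤ rank Q_{j+1}, (9) also places 1 + λ_k in this interval. Finally, the ψ_k span ran Q_{j₁}, and L + 1 ≤ E_{j₁} < L + 1 + 2γ. Together with Weyl's law, this proves part (1) of the theorem.

#### 3.5.3 Inverse transform

Given the coefficients c_k, apply the block isometries of Sec. 3.5.2 for j ≥ j₀, add the results in 𝔹, apply 𝒰\* and keep the component in X. Add the contribution of the blocks j < j₀ by a dense matrix. This gives the stored representation of f = Σc_kψ_k with negligible error.

To evaluate f, fix a finite partition Σχ_i² = 1 on M. Take each χ_i supported in a chart that is identified with part of a torus and carries a unitary frame. Put f_i = χ_i√ρ_i f, where ρ_i is the volume density in the chart.

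For f band-limited at L + δ we have f = ϕ(Δ/L²)f with a fixed ϕ ∈ C_c^∞(ℝ). By the semiclassical functional calculus [25], f_i therefore differs uniformly from a trigonometric polynomial of degree O(L) by a negligible multiple of ‖f‖.

Lemma 6 computes the coefficients of this polynomial. We evaluate it at arbitrary points by Taylor expansion about the nearest node of a grid of spacing O(1/(LΛ)), the derivatives being obtained by FFTs. Order k gives relative error O(Λ^{−k}). At each point some χ_i is bounded away from zero, so the value of f is recovered.

#### 3.5.4 Forward transform

In each chart take a uniform grid with O(L) points per side, fine enough to integrate the squared modulus of the above polynomial exactly. Since ‖f‖² = Σ_i‖f_i‖², the grid points with χ_i ≠ 0 give O(L^d) nodes x and positive weights w_x such that

$$\sum_xw_x|f(x)|^2=\big(1+O(L^{-a})\big)\|f\|^2$$

for every a and all f band-limited at L + δ. The ψ_k are orthonormal, so this proves part (3). The forward transform multiplies the samples by the weights and applies the adjoint of the inverse transform.

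## 4 Complexity and stability

### 4.1 Operation count and memory

By Lemmas 9 and 10, the isometry for block j and its adjoint need Λ^C dim Z_j^+ ordinary operations. Summed over j, these cost L^dΛ^C. Each block also makes Λ^C calls to G_j, to G_{j+1}, and to the map 𝔸_j → Z_j^+ and its adjoint. Serving these calls one block at a time would lose a factor L, so we serve them in batches.

Divide the indices j into Λ^C residue classes, so that within a class the energies E_j are at least 20w apart. For each class there is a smooth periodic function, of period O(w) and with bounded derivatives of every order, that equals g((E − E_j)/γ) within distance 4w of each E_j in the class.

Up to negligible error, the Fourier series of this function expresses its value at P through Λ^C propagators e^{itP} with |t| ≤ Λ. By (5) it has cost L^dΛ^C. On 𝔸 the corresponding operator is diagonal. Conjugate the direct sum of the two by 𝒰. Because 𝒰 is banded, the result applies every G_j of the class to its own block simultaneously, with negligible interaction between blocks.

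In the same way, one application of 𝒰 or 𝒰\* serves all the calls involving the spaces 𝔸_j of a class. All calls are therefore served in Λ^C rounds, each of cost L^dΛ^C.

The dense matrix for j < j₀ has Λ^C entries, and the evaluation in Sec. 3.5.3 costs L^dΛ^C. The total is O(L^{d+Cη}), where C depends only on d. Taking η ≤ ε/C gives the stated operation count. The number of stored constants obeys the same bound.

### 4.2 Rounding errors and spectral accuracy

The elementary steps are FFTs and multiplications by matrices of polynomial size with polynomially bounded entries. Each amplifies rounding errors by at most a power of L. The steps are combined in only three ways:

- in sums with polynomially bounded coefficients;
- in products, where all but a bounded number of the factors approximate contractions, so that errors add;
- in Chebyshev recurrences for Hermitian contractions, where errors grow by at most the square of the degree.

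These constructions are nested to a depth independent of L. All intermediate values, and the total amplification of rounding errors, are therefore L^{O(1)}. Fixed-point words of O(log L) bits give any prescribed accuracy L^{−a}. This proves part (2) and completes the proof of the theorem. ∎

The basis also nearly diagonalises all Lipschitz filters at once. Let Ψ be the isometry c ↦ Σc_kψ_k. For every Lipschitz function F,

$$\big\|F(\sqrt\Delta)\,\Psi-\Psi\operatorname{diag}\big(F(\lambda_k)\big)\big\|\le\sqrt2\,\delta\operatorname{Lip}(F).$$

To see this, restrict to one block and subtract the value of F at the midpoint of its frequency interval from both terms. The difference then has norm at most δ Lip(F), and its range lies in that interval. Blocks of equal parity have disjoint intervals, and combining the two parities gives the factor √2.

## 5 Conclusions

On every closed manifold of dimension d ≥ 2, band-limited spin functions have a non-redundant, orthonormal harmonic transform that resolves frequency to a bounded width and takes O(L^{d+ε}) operations. The width may be any positive constant unless all geodesics are periodic. As in [1], the computation is carried out by FFTs on tori. Banyaga's theorem takes the place of the symmetry that provides the torus for the sphere, and the redundant coordinates are removed unitarily.

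The result is asymptotic and has not been implemented. The constants depend on the manifold and the bundle, including the spin, and we have not estimated them or the time needed for precomputation. It remains open whether the restriction δ > δ₀ can be removed when all geodesics are periodic, and how fast δ may decrease with L at almost linear cost.
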